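# Flatness and Rectifiability from the Eigenvalues of Geometric Harmonics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the eigenvalues of a Gaussian kernel detect whether a data set is locally flat. Let $\mu$ be a finite measure with bounded support in $\mathbb R^n$ or in a Hilbert space, and suppose that the top eigenvalue of the kernel, normalized for a dimension $d>0$, is bounded. We bound the mean squared Jones number of $\mu$ at one scale by the error in Weyl's law for five eigenvalue sums at comparable scales. The bound is linear, and its constant is independent of the ambient dimension. It follows that Weyl's law holds if and only if $d$ is an integer and $\mu$ becomes flat with unit density, in measure, at small scales. In $\mathbb R^n$, with $d<n$, the corresponding law for the prolate eigenvalues is equivalent to the same property. If the Gaussian error satisfies Dini's condition, then $\mu$ is the Hausdorff measure of a rectifiable set, and this condition is sharp.

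*Key words:* geometric harmonics, inverse spectral problem, Weyl's law, Jones numbers, prolate functions

## 1 Introduction

The geometric harmonics of Coifman and Lafon [4] are the Nyström extensions of the eigenfunctions of a kernel restricted to a set $X$. When $X$ is a smooth submanifold, these authors compare the extrinsic Fourier analysis with the intrinsic one, and they ask whether the two diffusions of heat are equivalent. On such a set the Gaussian kernel approximates the intrinsic heat kernel [5], and its eigenvalues follow Weyl's law.

In applications the eigenvalues are computed, whereas the manifold is only postulated. We therefore study the converse question: if the extrinsic diffusion has the eigenvalues of an intrinsic one, must $X$ look like a manifold?

Our main result, Theorem 4, is the inequality
$$\int_X\beta(x,\sqrt t)^2\,d\mu(x)\le C\int_{t/\Lambda}^{\Lambda t}R(s)\,\frac{ds}{s}.$$
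Here $\beta$ measures the local distance to a $d$-plane, and $R$ is the error in the $d$-dimensional Weyl law for five explicit sums over the eigenvalues. The measure is finite with bounded support, and the only other hypothesis is a bound $M$ on the top eigenvalue over the range of integration. The constants depend only on $d$ and $M$. In particular, the inequality applies to finite point clouds in any ambient dimension.

When the top eigenvalue is bounded at all scales, we deduce the following.

- Weyl's law holds exactly when $d$ is an integer and $\mu$ is asymptotically flat with unit density, in measure (Theorem 9). In $\mathbb R^n$, for $d<n$, the prolate eigenvalues detect the same property (Theorem 10).
- If $\int_0^1R(t)\,dt/t<\infty$, then $\mu$ is the Hausdorff measure of a rectifiable set. In $\mathbb R^n$, a remainder $O(t^\alpha)$ with $0<\alpha\le1$ gives $C^{1,\alpha'}$ rectifiability for all $\alpha'<\alpha$, and a remainder $O(t)$ gives square-integrable mean curvature (Theorem 11).
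- Dini's condition is sharp, and for $\alpha<1$ the exponent $\alpha'$ cannot be taken larger than $\alpha$ (Section 4).

Eigenvalue asymptotics for a given geometry have a long history; see [14] for time-frequency limiting operators and [16] for measures on Lipschitz surfaces. The closest converse results start from pointwise information. Preiss [15] deduces rectifiability in $\mathbb R^n$ from the existence of densities, an implication that fails in Hilbert space. Carron and Tewodrose [3] prove that a complete metric measure space whose heat kernel is exactly Gaussian is Euclidean. Shan and Daubechies [17] use the semigroup defect as a numerical criterion for the bandwidth. Fefferman, Mitter and Narayanan [8] test the manifold hypothesis in Hilbert space by searching for a manifold that fits the data. Our input is a list of eigenvalues, with no eigenfunctions and no localization, and we know of no earlier estimate of Jones numbers from such data. To pass from Jones numbers to rectifiability we use the theorems of Edelen, Naber and Valtorta [7] and of Ghinassi [9].

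Section 2 contains the main inequality and Section 3 its consequences at small scales. Section 4 gives the examples. Two lemmas on traces are proved in the appendices.

## 2 The spectrum of the geometric harmonics

### 2.1 The Weyl remainder

Let $\overline X$ be a real separable Hilbert space, possibly of finite dimension. Let $\mu$ be a finite Borel measure on $\overline X$ with bounded support $X$ and mass $V>0$. Fix a real number $d>0$, and put $h=d/2$ and $\omega_d=\pi^h/\Gamma(h+1)$. For $x,y\in\overline X$, let
$$k_t(x,y)=(4\pi t)^{-h}e^{-|x-y|^2/4t},\qquad \theta_t(x)=\int k_t(x,y)\,d\mu(y).$$
The operator $K_t$ with kernel $k_t$ on $L^2(\mu)$ is positive and of trace class. Its eigenvalues are $\lambda_0(t)\ge\lambda_1(t)\ge\cdots$, completed by zeros if necessary. We identify operators with their kernels, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Hilbert–Schmidt norm and inner product.

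Completing the square gives
$$k_a(y,z)k_b(z,x)=k_{a+b}(y,x)\,k_\tau(m,z),\qquad \tau=\frac{ab}{a+b},\quad m=x+\frac b{a+b}(y-x).\tag{1}$$
In particular,
$$\operatorname{tr}K_t=V(4\pi t)^{-h},\qquad \operatorname{tr}K_t^2=(8\pi t)^{-h}\int\theta_{t/2}\,d\mu.\tag{2}$$

**Lemma 1** *For all $x\in\overline X$ we have $\theta_t(x)\le2^h\lambda_0(2t)$. Moreover, $\sup_{t>0}\lambda_0(t)<\infty$ if and only if*
$$\mu(B(x,r))\le Cr^d\quad\text{for some } C \text{ and all }x,r.\tag{3}$$

**PROOF.** Write $k_{2t}$ as the Gram kernel of vectors $\Phi(x)$. The operator $\int\Phi\otimes\Phi\,d\mu$ has norm $\lambda_0(2t)$, so $\int k_{2t}(x,z)^2d\mu(z)\le\lambda_0(2t)k_{2t}(x,x)$. By (1), the left side equals $k_{4t}(x,x)\theta_t(x)$. Conversely, $\lambda_0(t)\le\sup\theta_t$ by Schur's test. Finally, a uniform bound on $\theta_t$ is equivalent to (3). $\square$

**Definition 2 (Weyl remainder)** *Let*
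$$\mathcal F=\{\lambda^2,\ \lambda^2\log\lambda,\ \lambda^2\log^2\lambda,\ \lambda^4,\ \lambda^4\log\lambda\},\qquad w(\varphi)=\frac1{\Gamma(h)}\int_0^\infty\varphi(e^{-u})u^{h-1}du.$$
*The Weyl remainder of $\mu$ is*
$$R(t)=\max_{\varphi\in\mathcal F}\Big|(4\pi t)^h\sum_j\varphi(\lambda_j(t))-Vw(\varphi)\Big|.$$

We have $w(\lambda^q)=q^{-h}$, and the other values follow by differentiating in $q$. We call $V(4\pi t)^{-h}w(\varphi)$ the *Weyl value* of $\operatorname{tr}\varphi(K_t)$. It is the leading term of the corresponding trace for the heat semigroup of a closed $d$-manifold of volume $V$.

Flatness is measured by a centered version of the numbers of Jones [12] and David and Semmes [6].

**Definition 3** *With the infimum taken over affine planes $\Pi$ through $x$ of dimension at most $d$, let*
$$\beta(x,r)^2=\inf_\Pi\ r^{-d-2}\int_{B(x,r)}\operatorname{dist}(y,\Pi)^2\,d\mu(y).$$

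**Theorem 4** *Given $d>0$ and $M\ge1$, there are constants $\Lambda$ and $C$, depending only on $d$ and $M$, with the following property. If $\lambda_0(s)\le M$ for $t/\Lambda\le s\le\Lambda t$, then*
$$\int\beta(x,\sqrt t)^2\,d\mu(x)\le C\int_{t/\Lambda}^{\Lambda t}R(s)\,\frac{ds}s.\tag{4}$$
*If $d$ is not an integer, the right side of (4) is also at least $V$.*

The proof has three steps. The eigenvalues first control the failure of the semigroup law. They then control a double commutator with the coordinate functions. These two estimates finally force the local second moment matrices to be close to projections.

Dilating $\mu$ by $t^{-1/2}$ and multiplying it by $t^{-h}$ reduces the theorem to $t=1$. In the rest of this section, $a\lesssim\varepsilon$ means that there are $\Lambda$ and $C$ such that
$$a\le C\int_{1/\Lambda}^\Lambda R(s)\,\frac{ds}s\quad\text{whenever }\lambda_0\le M\text{ on }[1/\Lambda,\Lambda].$$
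The constants depend only on $d$, $M$ and the parameters fixed in the statement at hand. Finitely many such estimates can be combined by enlarging $\Lambda$.

A dot denotes $s\,\partial_s$. Consider a linear combination, with constant coefficients, of the traces $\operatorname{tr}\varphi(K_s)$ and $\operatorname{tr}\varphi(K_{2s})$, $\varphi\in\mathcal F$, and of their dot derivatives. We call it *null* if it vanishes when each trace is replaced by its Weyl value. If $\chi\in C_c^\infty(0,\infty)$ is fixed, the integral of a null expression against $\chi(s)\,ds/s$ is $\lesssim\varepsilon$. Indeed, we may subtract the Weyl values and move the derivatives onto $\chi$.

### 2.2 The semigroup law

The operator
$$D_s=\dot K_s-K_s\log K_s$$
would vanish if $K_s$ were a semigroup. Although $\dot K_s$ need not commute with $K_s$, the norm of $D_s$ is determined by the eigenvalues. We use the function
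$$F(\lambda)=\tfrac12\lambda^2\log\lambda-\tfrac14\lambda^2,\qquad F'(\lambda)=\lambda\log\lambda.$$

**Proposition 5** *Let $I\subset(0,\infty)$ be a compact interval. Then $\int_I\|D_s\|^2ds/s\lesssim\varepsilon$. Moreover, uniformly for $b\le a$ in $I$,*
$$\|K_a-K_b^{a/b}\|^2\lesssim\varepsilon,\qquad\|K_aK_b-K_{a+b}\|^2\lesssim\varepsilon.$$

**PROOF.** Put $u=|x-y|^2/4s$, so that $\dot k_s=(u-h)k_s$ and $\dot u=-u$. For $P=\operatorname{tr}K_s^2=\iint k_s^2$ we find
$$\dot P=2\iint(u-h)k_s^2,\qquad \ddot P=4\|\dot K_s\|^2-2\iint uk_s^2=4\|\dot K_s\|^2-\dot P-2hP.$$
By Lemma 14(iii), $\langle\dot K_s,K_s\log K_s\rangle=s\,\partial_s\operatorname{tr}F(K_s)$. Hence
$$\|D_s\|^2=\tfrac14(\ddot P+\dot P+2hP)-2s\,\partial_s\operatorname{tr}F(K_s)+\operatorname{tr}(K_s^2\log^2K_s).\tag{5}$$
With $Z=V(8\pi s)^{-h}$, the Weyl values of the three traces are $Z$, $-\frac14(h+1)Z$ and $\frac14h(h+1)Z$. Since $\dot Z=-hZ$, the right side of (5) is null. Integration against a cutoff $\chi\ge1_I$ proves the first assertion.

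Now let $Y(s)=K_s^{a/s}$ for $b\le s\le a$. If $s'=se^\delta\le a$ with $\delta>0$ small, then
$$K_{s'}-K_s^{e^\delta}=\delta D_s+O(\delta^2)$$
in Hilbert–Schmidt norm, uniformly in $s$. The function $\lambda^{a/s'}$ is uniformly Lipschitz on $[0,M^2]$, and it maps the two operators on the left to $Y(s')$ and $Y(s)$. Apply Lemma 14(i), sum over a partition of $[b,a]$ and let its mesh tend to zero. This gives
$$\|K_a-K_b^{a/b}\|\le C\int_b^a\|D_s\|\,\frac{ds}s,$$
and the second assertion follows by Cauchy–Schwarz. The third follows from the second, on a larger interval, and from
$$K_aK_b-K_{a+b}=(K_a-K_b^{a/b})K_b+(K_b^{(a+b)/b}-K_{a+b}).\qquad\square$$

**Lemma 6** *Fix $\eta>0$ and $L\ge1$. Uniformly for $\tau\in[\frac14,2]$,*
$$\int_{\{|\theta_\tau-1|\ge\eta\}}\mu(B(x,L))\,d\mu(x)\lesssim\varepsilon.$$

**PROOF.** By Lemma 1, $|\nabla\theta_\tau|\le C\theta_{2\tau}\le C'$ on $\overline X$. Choose $0<\rho\le\frac12$ with $C'L\rho\le\eta/2$, and put $a=\tau/\rho$ and $b=\tau/(1-\rho)$. By (1),
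$$\|K_aK_b-K_{a+b}\|^2=\iint k_{a+b}(x,y)^2\,\big(\theta_\tau(x+\rho(y-x))-1\big)^2\,d\mu(y)\,d\mu(x).$$
The integrand is bounded below by a positive constant when $|\theta_\tau(x)-1|\ge\eta$ and $|y-x|\le L$. Now apply Proposition 5. $\square$

We shall combine this lemma with the tail bound
$$\theta_\tau(x)\le(4\pi\tau)^{-h}\mu(B(x,L))+2^he^{-L^2/8\tau}\theta_{2\tau}(x).\tag{6}$$
For $L$ large, (6) bounds $\mu(B(x,L))$ from below wherever $\theta_1(x)\ge\eta$. Therefore, for each fixed $\eta>0$,
$$\mu\{x:\operatorname{dist}(\theta_1(x),\{0,1\})\ge\eta\}\lesssim\varepsilon.\tag{7}$$

### 2.3 A commutator estimate

Bending a plane by an amount $\beta$ changes distances only by about $\beta^2$, so the squared semigroup defect is of order $\beta^4$. To prove (4) we need a quantity that is more sensitive to bending.

For a kernel $S$, let $\partial S(x,y)=(x-y)S(x,y)$. This vector-valued kernel is the commutator of $S$ with the coordinates, so $\partial(SS')=(\partial S)S'+S\,\partial S'$. Define
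$$W_s=(\partial K_s)K_s-K_s\,\partial K_s,\qquad G(s)=\|W_s\|^2+3\|\partial(K_s^2-K_{2s})\|^2.$$

**Proposition 7** *For every compact interval $I\subset(0,\infty)$, $\int_IG(s)\,ds/s\lesssim\varepsilon$.*

**PROOF.** Write $A=K_s$, $T=K_{2s}$ and $E=A^2-T$. We have
$$W_s(x,y)=\int(x+y-2z)\,k_s(x,z)k_s(z,y)\,d\mu(z).$$
Thus $\|W_s\|^2$ is an integral over quadrilaterals $x,z,y,z'$, with one factor $k_s$ for each side. The remaining factor is
$$(x+y-2z)\cdot(x+y-2z')=|x-z|^2+|z-y|^2+|y-z'|^2+|z'-x|^2-|x-y|^2-2|z-z'|^2.$$
Each squared side integrates to $\langle\partial A,\partial(A^3)\rangle$, and each squared diagonal to $\|\partial(A^2)\|^2$. Hence $\|W_s\|^2=4\langle\partial A,\partial(A^3)\rangle-3\|\partial(A^2)\|^2$, or equivalently
$$G=4\langle\partial A,\partial(A^3)\rangle-3\|\partial T\|^2-6\langle\partial T,\partial E\rangle.$$

Since $|x-y|^2k_s=4s(\dot k_s+hk_s)$, we have $\langle\partial K_s,\partial S\rangle=4s\langle\dot K_s+hK_s,S\rangle$ for every $S$. Put $Q=\operatorname{tr}A^4$ and $P=\operatorname{tr}T^2$. Using $2\langle T,E\rangle=Q-P-\|E\|^2$, we obtain
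$$G/s=4\dot Q-8hQ-12\dot P+24h\|E\|^2-48\langle\dot T,E\rangle.$$

It remains to treat the last term. We have $\dot T=F'(T)+D_{2s}$, and $F''=1+\log\lambda$ is bounded above on $(0,M^2]$. Lemma 14(ii) therefore gives
$$-\langle F'(T),E\rangle\le\operatorname{tr}F(T)-\operatorname{tr}F(A^2)+C\|E\|^2.$$
Consequently,
$$G/s\le\Big[4\dot Q-8hQ-12\dot P+48\operatorname{tr}F(T)-48\operatorname{tr}F(A^2)\Big]+C\big(\|E\|^2+\|D_{2s}\|^2\big).$$

The function $F(\lambda^2)=\lambda^4\log\lambda-\lambda^4/4$ lies in the span of $\mathcal F$. Both $Q$ and $P$ have Weyl value $Z=V(16\pi s)^{-h}$, and both remaining traces have Weyl value $-\frac14(h+1)Z$. So the bracket is null. Integrate against a cutoff $\chi\ge 1_I$ and apply Proposition 5. $\square$

### 2.4 Flatness

The next lemma will be applied to $\mu$ seen through a Gaussian window. The function $u$ in it vanishes on the support when $\kappa$ is the standard Gaussian measure of a subspace.

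**Lemma 8** *Given $d$ and $C_0$, there is $\rho_0\in(0,\frac18]$ such that the following holds for $0<\rho\le\rho_0$. Let $\kappa$ be a measure on $\overline X$ with*
$$\int e^{|\xi|^2/4}d\kappa\le C_0,\qquad|\kappa(\overline X)-1|\le\rho^2,\qquad\Big|(1+\rho)^h\int e^{-\rho|\xi|^2/2}d\kappa-1\Big|\le\rho^2.$$
*Put*
$$u(\zeta)=\int\xi\,e^{\rho\,\zeta\cdot\xi}\,d\kappa(\xi)-\rho\,\zeta\,e^{\rho^2|\zeta|^2/2},\qquad\mathcal E=\int|u|^2d\kappa.$$
*Then some subspace $\Pi$ of dimension at most $d$ satisfies $\int\operatorname{dist}(\xi,\Pi)^2d\kappa\le\rho^{-4}\mathcal E$. If $d$ is not an integer, then $\mathcal E\ge\rho^5$.*

**PROOF.** Implied constants depend only on $d$ and $C_0$. Expanding the third hypothesis in $\rho$ gives $\int|\xi|^2d\kappa=d+O(\rho)$. Choose orthonormal coordinates that diagonalize $\int\xi\otimes\xi\,d\kappa$, and let
$$\sigma_i=\int\xi_i^2\,d\kappa,\quad\sigma_i'=\int\xi_i^2e^{\rho^2|\xi|^2/2}d\kappa,\quad b_i=\int\xi_i\,d\kappa,\quad\delta_i^2=\int u_i^2\,d\kappa.$$
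Then $\sum\sigma_i=d+O(\rho)$, $\sum\delta_i^2=\mathcal E$ and $\sigma_i\le\sigma_i'\le\sigma_i+O(\rho^2)$.

The kernels $e^{\rho\zeta\cdot\xi}-1$ and $e^{\rho\zeta\cdot\xi}-1-\rho\,\zeta\cdot\xi$ have norms $O(\rho)$ and $O(\rho^2)$ in $L^2(\kappa\otimes\kappa)$. Testing $u_i$ against $1$ and against $\zeta_i$ therefore gives
$$\int u_i\,d\kappa=\kappa(\overline X)b_i+O(\rho\sqrt{\sigma_i}),\qquad\int\zeta_iu_i\,d\kappa=b_i^2+\rho\sigma_i^2-\rho\sigma_i'+O(\rho^2\sigma_i).$$
The first relation shows that $b_i^2=O(\rho^2\sigma_i+\delta_i^2)$. The left side of the second has modulus at most $\sqrt{\sigma_i}\,\delta_i\le\rho^2\sigma_i+\rho^{-2}\delta_i^2$. Hence
$$|\sigma_i^2-\sigma_i'|\le C_1\rho\,\sigma_i+C_1\rho^{-3}\delta_i^2.\tag{8}$$

If $\sigma_i\le1-2C_1\rho$, the left side of (8) is at least $2C_1\rho\sigma_i$, and so $\sigma_i\le\rho^{-4}\delta_i^2$. The number of other indices is at most $(d+O(\rho))/(1-2C_1\rho)$, which is less than $\lfloor d\rfloor+1$ for small $\rho$. We take for $\Pi$ the span of their coordinate vectors.

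If $\mathcal E<\rho^5$, then (8) gives $\sigma_i\le1+O(\rho)$ for all $i$. It follows that $d-O(\rho)\le\lfloor d\rfloor(1+O(\rho))+\rho$. For small $\rho$ this forces $d$ to be an integer. $\square$

**PROOF of Theorem 4.** Take $C_0=4^hM$, and choose a power of two $N$ such that $\rho=1/(N+1)\le\rho_0$. By Proposition 7 there is $s\in[1,2]$ such that $G(Js)\lesssim\varepsilon$ for $J=1,2,4,\dots,N/2$. Let $A=K_s$.

Write $S\approx S'$ if $\|S-S'\|^2\lesssim\varepsilon$. This relation survives multiplication on either side by $K_r$, for $r$ in a fixed compact range. For scalar kernels it also survives multiplication by $\partial K_r$, because $|\partial k_r|\le C\sqrt r\,k_{2r}$ pointwise. For the above values of $J$ we know that
$$(\partial A)A\approx A\,\partial A,\qquad\partial K_{2Js}\approx(\partial K_{Js})K_{Js}+K_{Js}\,\partial K_{Js}.$$
Proposition 5 also gives $K_{Js}\approx A^J$ for $J\le N$. By induction, $\partial K_{Js}\approx JA^{J-1}\partial A$ for all powers of two $J\le N$. In particular $(\partial K_{Ns})A\approx NK_{Ns}\,\partial A$, that is,
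$$K_{Ns}\,\partial A-\rho\,\partial(K_{Ns}A)\approx0.\tag{9}$$

Put $\tau=(1-\rho)s$, $m=x+\rho(y-x)$ and
$$U(x,y)=\int(z-x)k_\tau(m,z)\,d\mu(z)-\rho(y-x).$$
By (1), $k_{(N+1)s}(y,x)U(x,y)$ is the sum of the kernel (9) at $(y,x)$ and of
$$\rho(y-x)\,(K_{Ns}A-K_{(N+1)s})(y,x).$$
Using Proposition 5 once more, we get
$$\iint\frac{|U(x,y)|^2\,k_{(N+1)s}(x,y)^2}{1+|x-y|^2}\,d\mu(y)\,d\mu(x)\lesssim\varepsilon.\tag{10}$$

For $x\in X$, let $\kappa_x$ be the image of $k_\tau(x,z)\,d\mu(z)$ under $z\mapsto(z-x)/\sqrt{2\tau}$. Define $u$ and $\mathcal E(x)$ from $\kappa_x$ as in Lemma 8. With $\zeta=(y-x)/\sqrt{2\tau}$,
$$U(x,y)=\sqrt{2\tau}\,e^{-\rho^2|\zeta|^2/2}u(\zeta),\qquad k_{(N+1)s}(x,y)^2=c\,e^{-\rho(1-\rho)|\zeta|^2}.$$
Since $e^{-|\zeta|^2/2}\le Ce^{-\rho|\zeta|^2}/(1+|\zeta|^2)$, inequality (10) implies
$$\int\mathcal E(x)\,d\mu(x)\lesssim\varepsilon.$$

Call $x$ *good* if $\theta_\tau(x)$ and $\theta_{\tau/(1+\rho)}(x)$ are both within $\rho^2$ of $1$. These are the second and third hypotheses of Lemma 8. The first always holds, since $\int e^{|\xi|^2/4}d\kappa_x=2^h\theta_{2\tau}(x)\le C_0$. Thus $\beta(x,1)^2\le C\mathcal E(x)$ at good points. At the other points we use $\beta(x,1)^2\le\mu(B(x,1))$ and Lemma 6. This proves (4).

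Suppose now that $d$ is not an integer. By (6), we can fix $L$ such that $\theta_r(x)\le C\mu(B(x,L))+\frac12$ for all $r\in[\frac12,1]$. At good points $\mathcal E(x)\ge\rho^5$, so $\mu(B(x,L))\le C\mathcal E(x)$. Together with Lemma 6, this gives $\int\mu(B(x,L))\,d\mu\lesssim\varepsilon$. On the other hand, (2) gives $\int\theta_r\,d\mu\ge V-2^hR(2r)$. Averaging over $r$, we obtain $V\lesssim\varepsilon$. $\square$

## 3 Weyl's law at small scales

Throughout this section we assume the growth condition (3), that is, $\lambda_0(t)\le M$ for all $t$. We use the model frequencies
$$\bar\nu_j=2\pi\big(j/(\omega_dV)\big)^{1/d},\qquad j\ge0.$$
The *blow-up* $\mu_{x,r}$ is the image of $r^{-d}\mu$ under $y\mapsto(y-x)/r$.

### 3.1 The Gaussian kernel

**Theorem 9** *Under (3), the following are equivalent, all limits being taken as $t\to0$ or $r\to0$.*

*(a) $R(t)\to0$.*

*(b) For every $\delta>0$, $(4\pi t)^h\,\#\{j:\lambda_j(t)>\delta\}\to V(\log_+\frac1\delta)^h/\Gamma(h+1)$.*

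*(c) There is a sequence $\nu_j\ge0$, independent of $t$, such that $\sum_j|\lambda_j(t)-e^{-t\nu_j^2}|=o(t^{-h})$.*

*(d) The number $d$ is an integer, and $\beta(x,r)\to0$ and $\mu(B(x,r))/(\omega_dr^d)\to1$ in $\mu$-measure.*

Condition (c) says that the extrinsic diffusion has, to leading order, the eigenvalues of some semigroup. Nothing is assumed about the frequencies $\nu_j$.

**PROOF.** We pass through the moment condition
$$(4\pi t)^h\operatorname{tr}K_t^q\to Vq^{-h},\qquad q=1,2,\dots\tag{11}$$

*(11) implies (a) and (b).* The measures $(4\pi t)^h\sum\lambda_j\delta_{\lambda_j}$ on $[0,M]$ have convergent moments. They therefore converge weakly to the image of $V\Gamma(h)^{-1}e^{-u}u^{h-1}du$ under $\lambda=e^{-u}$, which has no atoms. Test them against $\varphi(\lambda)/\lambda$ and $1_{\lambda>\delta}/\lambda$.

*(b) implies (c).* The step functions $v\mapsto\lambda_{\lfloor v(4\pi t)^{-h}\rfloor}(t)$ converge pointwise on $(0,\infty)$ to $\exp(-(\Gamma(h+1)v/V)^{1/h})$. They and their limit all have integral $V$, so they converge in $L^1$. This gives (c) with $\nu_j=\bar\nu_j$.

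*(c) implies (11).* Using (c) at the times $t$ and $qt$, we get $\operatorname{tr}K_t^q=\operatorname{tr}K_{qt}+o(t^{-h})$.

*(a) implies (d).* By Theorem 4, $d$ is an integer and $\beta(\cdot,r)\to0$ in $L^2(\mu)$. By (7), rescaled, $\operatorname{dist}(\theta_t,\{0,1\})\to0$ in measure. Since $\theta_t$ is bounded and $\int\theta_t\,d\mu\to V$ by (2), it follows that $\theta_t\to1$ in measure.

This is equivalent to the density statement in (d). To see it, pass to subsequences along which convergence holds almost everywhere at all rational multiples of the scale, and use (3) and the continuity theorem for Laplace transforms.

*(d) implies (11).* For $L,\sigma>0$, condition (3) gives
$$\int r^{-d}\int_{B(x,Lr)}|\theta_{\sigma r^2}-1|\,d\mu\,d\mu(x)\le CL^d\int|\theta_{\sigma r^2}-1|\,d\mu\to0.$$
Any sequence of scales tending to zero thus has a subsequence $r_i$ with the following property. For almost every $x$ and all rational $L,\sigma>0$,
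$$r_i^{-d}\int_{B(x,Lr_i)}|\theta_{\sigma r_i^2}-1|\,d\mu\to0,\qquad\theta_{\sigma r_i^2}(x)\to1,\qquad\beta(x,Lr_i)\to0.$$

Fix such an $x$. There are $L_i\to\infty$ and subspaces $\Pi_i$ of dimension at most $d$ such that, apart from mass $o(1)$, the part of $\mu_{x,r_i}$ in $B(0,L_i)$ lies within distance $o(1)$ of $\Pi_i$. Project this part onto $\Pi_i$, and regard $\Pi_i$ as a subspace of $\mathbb R^d$.

By (3), every vague limit of the projected measures has a bounded density $f$ on $\mathbb R^d$. For rational $\sigma$, the equality $\int k_\sigma(y,z)f(z)\,dz=1$ holds at $y=0$ and on the support of $f$. Letting $\sigma\to0$ shows that $f\in\{0,1\}$ almost everywhere. The equality at $y=0$ then forces $f=1$.

Hence, for every radial Schwartz profile $\psi$ and every $q\ge2$, the cyclic integral
$$\int\psi(|y_1|)\,\psi(|y_1-y_2|)\cdots\psi(|y_{q-1}|)\,d\mu_{x,r_i}(y_1)\cdots d\mu_{x,r_i}(y_{q-1})\tag{12}$$
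converges to its value for Lebesgue measure on $\mathbb R^d$. Here (3) controls the tails, and it also bounds (12) uniformly in $x$ and $i$. Taking $\psi$ Gaussian and integrating in $x$ gives (11). $\square$

### 3.2 The prolate functions

Let $\overline X=\mathbb R^n$, $0<d<n$ and $g=(n-d)/2$. Up to normalization, the bandlimited kernel of [4, 18] is
$$\frac{B^{d-n}}{(2\pi)^d\omega_{n-d}}\int_{|\xi|<B}e^{i\xi\cdot(x-y)}d\xi=B^dp(B|x-y|),\qquad p(r)=\frac{(2\pi)^{n/2-d}}{\omega_{n-d}}\,\frac{J_{n/2}(r)}{r^{n/2}}.$$
Let $P_B$ be the corresponding operator on $L^2(\mu)$, with eigenvalues $\pi_0(B)\ge\pi_1(B)\ge\cdots$. A comparison of Fourier transforms shows that $0\le P_B\le CK_{1/B^2}$.

**Theorem 10** *If $\overline X=\mathbb R^n$, $0<d<n$ and (3) holds, the conditions of Theorem 9 are equivalent to*
$$\sum_j\Big|\pi_j(B)-\big(1-\bar\nu_j^2/B^2\big)_+^{g}\Big|=o(B^d)\qquad(B\to\infty).\tag{13}$$

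**PROOF.** Assume (d). Replace the indicator of $\{|\xi|<B\}$ by $\chi(\xi/B)$, where $\chi$ is smooth, radial and supported in the unit ball, with $0\le\chi\le1$. This changes $P_B$ by a positive operator of trace $CB^dV\int_{|\xi|<1}(1-\chi)$. On $\mathbb R^d$, the new kernel with $B=1$ acts as the Fourier multiplier $\omega_{n-d}^{-1}\int\chi(\xi',\xi'')\,d\xi''$. Apply (12), and then let $\chi$ increase to the indicator. We obtain
$$B^{-d}\operatorname{tr}P_B^q\to V(2\pi)^{-d}\int_{\mathbb R^d}(1-|\xi'|^2)_+^{gq}\,d\xi',\qquad q=1,2,\dots$$
The argument that led from (11) to (c) now gives (13).

Conversely, assume (13). We first determine $\operatorname{tr}K_t^2$. Let $\mathcal N(r)=(\mu\otimes\mu)\{|x-y|\le r\}$, so that $\mathcal N(r)/r^d$ is bounded. For $H=p^2$ or $H=e^{-r^2/2}$,
$$B^d\iint H(B|x-y|)\,d\mu\,d\mu=-\int_0^\infty(Br)^{d+1}H'(Br)\,\frac{\mathcal N(r)}{r^d}\,\frac{dr}r.\tag{14}$$
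The function $r^{d+1}H'(r)$ is integrable for $dr/r$, because $d<n$. The Weber–Schafheitlin formula [19, §13.41] states that
$$\int_0^\infty J_{n/2}(r)^2r^{z-n-1}dr=\frac{\Gamma(n+1-z)\,\Gamma(z/2)}{2^{n+1-z}\,\Gamma(\frac{n+2-z}2)^2\,\Gamma(n+1-\frac z2)},\qquad0<\operatorname{Re}z<n+1.$$
This has no zero on $\operatorname{Re}z=d$. Hence the Mellin transform of $r^{d+1}(p^2)'$ has no zero on the imaginary axis. At $z=d$ the formula gives
$$\int_0^\infty p(r)^2r^{d-1}dr=(2\pi)^{-d}\int_0^1(1-r^2)^{2g}r^{d-1}dr.$$

For $H=p^2$, the left side of (14) is $B^{-d}\operatorname{tr}P_B^2$. By (13) and the last identity, it converges to the value that (14) would have if $\mathcal N(r)=V\omega_dr^d$. Wiener's Tauberian theorem gives the same conclusion for $H=e^{-r^2/2}$. Thus
$$\operatorname{tr}K_t^2\sim V(8\pi t)^{-h}.$$

Next, taking Fourier transforms shows that
$$K_t=\frac1{\Gamma(g+1)}\int_0^\infty P_{\sqrt{v/t}}\;v^ge^{-v}\,dv.$$
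Let $a_j(t)$ be the same average of $\pi_j(\sqrt{v/t})$. By (13) and dominated convergence, $\sum_j|a_j(t)-e^{-t\bar\nu_j^2}|=o(t^{-h})$. Ky Fan's inequality gives $\sum_{j\le J}\lambda_j\le\sum_{j\le J}a_j$ for all $J$. Summation by parts then gives $\sum\lambda_j(a_j-\lambda_j)\ge0$. Therefore
$$\sum_j(a_j-\lambda_j)^2\le\sum_ja_j^2-\sum_j\lambda_j^2=o(t^{-h}),$$
and (11) follows by Cauchy–Schwarz. $\square$

### 3.3 Rectifiability and smoothness

A measure is *$d$-rectifiable* if it is absolutely continuous with respect to $\mathcal H^d$ and is carried by countably many Lipschitz images of $\mathbb R^d$. We use three known results. In each, $d$ is an integer, $\mu$ is as in Section 2.1, and the density $\lim_{r\to0}\mu(B(x,r))/(\omega_dr^d)$ exists and is positive and finite almost everywhere.

- If $\int_0^1\beta(x,r)^2\,dr/r<\infty$ almost everywhere, then $\mu$ is $d$-rectifiable [7, Theorem 2.6]. In $\mathbb R^n$ this is due to Azzam and Tolsa [2].
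- If $\mu$ is $d$-rectifiable, then it equals its density times $\mathcal H^d$ on a rectifiable set [13].
- In $\mathbb R^n$, if $0<\alpha'<1$ and $\sum_{i\ge0}10^{2\alpha'i}\beta(x,10^{-i})^2<\infty$ almost everywhere, then $\mu$ is carried by countably many $C^{1,\alpha'}$ surfaces of dimension $d$ [9, Theorem II].

The numbers used in [2, 7, 9] allow planes that miss $x$, so they are no larger than ours.

**Theorem 11** *Assume (3).*

*(i) If $\int_0^1R(t)\,dt/t<\infty$, then $d$ is an integer and $\mu=\mathcal H^d|_Y$ for a $d$-rectifiable set $Y$.*

*(ii) If $\overline X=\mathbb R^n$ and $R(t)=O(t^\alpha)$ as $t\to0$, with $0<\alpha\le1$, then for each $\alpha'\in(0,\alpha)$ the measure $\mu$ is carried by countably many $C^{1,\alpha'}$ surfaces of dimension $d$.*

*(iii) If $\overline X=\mathbb R^n$ and $R(t)=O(t)$, then $Y$ has generalized mean curvature in $L^2(\mu)$ and no boundary, in the sense that*
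$$\Big|\int\operatorname{div}_Y\Xi\;d\mu\Big|\le C\|\Xi\|_{L^2(\mu)}\qquad\text{for all }\Xi\in C_c^1(\mathbb R^n,\mathbb R^n).$$

**PROOF.** (i) The right side of (4) tends to zero, so $d$ is an integer. Integrating (4) against $dt/t$ shows that $\int_0^1\beta(x,r)^2dr/r<\infty$ almost everywhere.

Now integrate the rescaled form of (7). For almost every $x$ and every $\eta>0$, the set of $t<1$ with $\operatorname{dist}(\theta_t(x),\{0,1\})\ge\eta$ has finite measure for $dt/t$. Since $|\dot\theta_t|\le C\theta_{2t}\le C'$, the function $\theta_t(x)$ is Lipschitz in $\log t$. It therefore converges to $0$ or to $1$. Along a sequence on which $R\to0$, formula (2) shows that the limit has integral $V$. Hence the limit is $1$ almost everywhere. By Karamata's Tauberian theorem, $\mu$ has density $1$ almost everywhere, and the first two quoted results apply.

(ii) By (4), $\int\beta(x,r)^2d\mu=O(r^{2\alpha})$. The series in the third quoted result is therefore integrable in $x$.

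(iii) By Proposition 7, rescaled, $\|W_t\|^2\le Ct^{2-h}$ along a sequence $t\to0$. With $A=K_t$ and $W=W_t$, the product rule gives
$$4(\partial A)A^3-\partial(A^4)=3WA^2+2AWA+A^2W.$$
The kernel $\partial(A^4)$ vanishes on the diagonal. Also, $\iint|\Xi(x)|^2k_t(x,y)^2\le Ct^{-h}\|\Xi\|_{L^2(\mu)}^2$. By Cauchy–Schwarz, the quantity
$$I_t=\int\Xi(x)\cdot\big((\partial A)A^3\big)(x,x)\,d\mu(x)$$
satisfies $|I_t|\le Ct^{1-h}\|\Xi\|_{L^2(\mu)}$ along the sequence. By symmetry,
$$t^{h-1}I_t=\frac12\iint\frac{(\Xi(x)-\Xi(y))\cdot(x-y)}t\;k_t(x,y)\;t^hK_t^3(x,y)\,d\mu(y)\,d\mu(x).$$
By (i), at almost every $x$ the blow-ups converge to Lebesgue measure on the tangent plane. The inner integral is bounded by (3), and it converges to $c_d\operatorname{div}_Y\Xi(x)$ with $c_d>0$. Dominated convergence finishes the proof. $\square$

## 4 Examples

### 4.1 Submanifolds

**Proposition 12** *Let $X\subset\mathbb R^n$ be a compact $d$-dimensional $C^{1,\alpha}$ submanifold without boundary, $0<\alpha\le1$, and let $\mu=\mathcal H^d|_X$. Then $R(t)=O(t^\alpha)$. For Lebesgue measure on $[0,1]$, with $d=1$, we have $R(t)=O(t^{1/4})$.*

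**PROOF.** We check the hypothesis of Lemma 15. Let $\frac14\le\operatorname{Re}z\le4$ and $t_z=t|z|^2$. Each of $k_{zt}$, $k_t$ and $k_{(z+1)t}$ has modulus at most $Ct^{-h}e^{-c|x-y|^2/t_z}$. Differentiation with respect to $|x-y|^2$ costs a factor $C/t$.

Fix $x\in X$. Let $y,v\in X$ lie in a neighborhood of $x$ of fixed size, and put $\ell=|y-x|+|v-x|$. Projection onto the tangent plane at $x$ changes the squared distances among $x,y,v$ by $O(\ell^{2+2\alpha})$. It changes the volume element by a factor $1+O(\ell^{2\alpha})$. So, in
$$E_z(x,y)=\int k_{zt}(x,v)k_t(v,y)\,d\mu(v)-k_{(z+1)t}(x,y),$$
the integrand changes by at most
$$Ct^{-2h}\ell^{2\alpha}(1+\ell^2/t)e^{-c\ell^2/t_z}.$$
The last term obeys the same bound with $t^{-h}$ in place of $t^{-2h}$ and $\ell=|y-x|$. On the plane the whole expression vanishes, also for complex times.

Points outside the neighborhood contribute a factor $e^{-c/t_z}$, which is bounded by a constant times any fixed positive power of $t_z$. Thus, for some exponent $b$,
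$$|E_z(x,y)|\le C(1+|z|)^b\,t^{\alpha-h}e^{-c|x-y|^2/t_z}.$$
Lemma 15 applies with $\eta=Ct^\alpha$.

For the interval, $-E_z$ is the integral over $v\notin[0,1]$. Its modulus is at most
$$C(1+|z|)\,t^{-1/2}\exp\big(-c(|x-y|^2+\operatorname{dist}(x,\{0,1\})^2)/t_z\big),$$
and Lemma 15 applies with $\eta=Ct^{1/4}$. $\square$

For $\alpha<\alpha'\le1$, there are $C^{1,\alpha}$ graphs that cannot be covered, up to a null set, by countably many $C^{1,\alpha'}$ surfaces [1]. A piece of such a graph can be completed to a closed $C^{1,\alpha}$ submanifold. Hence Theorem 11(ii) fails for these exponents $\alpha'$.

### 4.2 An unrectifiable set

The next example is a slowly turning version of the classical Venetian blind construction.

**Proposition 13** *Let $d\ge1$ be an integer. Let $\Omega$ be nondecreasing on $(0,1]$, with $\Omega(0+)=0$, $\Omega(t)\ge t^{1/4}$ and $\int_0^1\Omega(t)\,dt/t=\infty$. There is a compactly supported probability measure on $\mathbb R^{d+1}$ that satisfies (3), has $R(t)=O(\Omega(t))$, and vanishes on every Lipschitz image of $\mathbb R^d$.*

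**PROOF.** We begin with $d=1$. Put $a_j=\min(\Omega(16^{-j}),\frac12)$ and $\alpha_j=a_1+\dots+a_j$. Then $a_j\to0$ and $\alpha_j\to\infty$. For $s=\sum_{j\ge1}s_j2^{-j}\in[0,1)$, written in binary with infinitely many zeros, let
$$\gamma(s)=\sum_{j\ge1}s_j2^{-j}e^{i\alpha_j}\in\mathbb C.$$
Let $\mu$ be the image of Lebesgue measure under $\gamma$.

*Distances.* Let $u=s-s'>0$, let $j$ be the first index at which the digits differ, and put $\eta_m=s_m-s'_m$. Let $l>j$ be the first index with $\eta_l\ne-1$. Then $u=\sum_{m\ge l}(1+\eta_m)2^{-m}$, so $2^{-l}\le u\le4\cdot2^{-l}$. We have
$$\operatorname{Re}\,e^{-i\alpha_j}(\gamma(s)-\gamma(s'))=\sum_{m>j}2^{-m}\big(1+\eta_m\cos(\alpha_m-\alpha_j)\big).$$
All terms are nonnegative. The term $m=l$ is at least $2^{-l-1}$ unless $\cos(\alpha_l-\alpha_j)<-\frac12$. In that case $\cos(\alpha_{l-1}-\alpha_j)<0$, so $l-1>j$, and the term $m=l-1$ is at least $2^{1-l}$. Hence $|\gamma(s)-\gamma(s')|\ge u/8$, which proves (3).

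Suppose next that $a_m\le a\le\frac12$ for all $m\ge j$. We write
$$\gamma(s)-\gamma(s')=J+\sum_{m\ge l}(1+\eta_m)2^{-m}e^{i\alpha_m},\qquad J=\sum_{m>j}2^{-m}(e^{i\alpha_j}-e^{i\alpha_m}).$$
The sum over $m\ge l$ equals $e^{i\alpha_l}u(1+O(a))$. Moreover $|J|\le Ca2^{-j}$ and $|\operatorname{Re}(Je^{-i\alpha_l})|\le Ca^2(l-j)2^{-j}$. Since $(l-j)u\le2^{1-j}$, we obtain
$$\big||\gamma(s)-\gamma(s')|^2-u^2\big|\le C(au^2+a^24^{-j}).\tag{15}$$

*Eigenvalues.* Let $4^{-k}\le t<4^{1-k}$ with $k\ge1$, and put $a=\min(\Omega(t),\frac12)$. Then (15) holds whenever $j\ge k/2$. Transfer $K_t$ to $L^2[0,1]$. Let $K_t^0$ be the operator of the straight interval, and let $\Delta=K_t-K_t^0$.

Consider dyadic intervals $I$ and $I'=I+m2^{-k}$ of length $2^{-k}$. We always have $\|1_{I'}\Delta1_I\|\le Ce^{-cm^2}$. For $m=0$, (15) gives the bound $Ca$. For $m\ne0$, the index $j\le k$ depends only on $I$ and $I'$, and if $j\ge k/2$ then
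$$\|1_{I'}\Delta1_I\|\le Ce^{-cm^2}\big(a+\min(1,a^24^{k-j})\big).$$
For given $m$ and $j$ there are at most $|m|2^j$ such pairs. Since $\sum_{j\le k}2^j\min(1,a^24^{k-j})\le Ca2^k$, it follows that
$$\sum_I\|\Delta1_I\|\le C(a2^k+2^{k/2}).$$

Let $S_\sigma=K_t^0+\sigma\Delta$ for $0\le\sigma\le1$, and let $\varphi\in\mathcal F$. Since $\varphi'(\lambda)^2\le C\lambda$ on bounded intervals,
$$\|\varphi'(S_\sigma)1_I\|^2\le C\operatorname{tr}(1_IS_\sigma1_I)=C2^{-k}(4\pi t)^{-1/2}\le C.$$
By Lemma 14(iii), $|\operatorname{tr}\varphi(K_t)-\operatorname{tr}\varphi(K_t^0)|\le C\sum_I\|\Delta1_I\|$. With Proposition 12 this gives $R(t)\le C(a+t^{1/4})\le C'\Omega(t)$.

For general $d$, take the product with Lebesgue measure on $[0,1]^{d-1}$. The function $q\mapsto(4\pi t)^h\operatorname{tr}K_t^q$ is multiplicative under products. The bound on $R$ therefore persists, by Leibniz's rule at $q=2$ and $q=4$.

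*Unrectifiability.* Suppose that $\mu$ charges a Lipschitz image of $\mathbb R^d$. By (3) and the Besicovitch density theorem, at almost every point of that image the blow-ups converge to a measure carried by one $d$-plane. However, if $s$ and $s'$ lie in the same dyadic interval of length $2^{-k}$, then
$$\gamma(s')-\gamma(s)=e^{i\alpha_k}(s'-s)+O(a_k2^{-k}).$$
Every unit complex number is a limit point of $e^{i\alpha_k}$. So the plane would have to contain $\mathbb R^{d-1}$ and a segment of $\mathbb C$ in every direction, which is impossible. $\square$

### 4.3 A helix

The first two traces would not suffice in Theorem 9. Let $X$ be the classical helix $\{1_{[0,s]}:0\le s\le1\}$ in $L^2(0,1)$, with $d\mu=\frac\pi2\,ds$. At interior points, $\mu(B(x,r))=\pi r^2$ for all small $r$. By (2), both $\operatorname{tr}K_t$ and $\operatorname{tr}K_t^2$ follow Weyl's law with $d=2$. Yet $X$ is self-similar and each of its arcs spans an infinite-dimensional space. So at interior points $\beta(x,r)$ equals a fixed positive constant for small $r$.

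## 5 Conclusion

For measures with a bounded top eigenvalue, the agreement between extrinsic and intrinsic diffusion at the level of eigenvalues characterizes asymptotic flatness with unit density, in measure. The rate of this agreement controls the Jones numbers, independently of the ambient dimension.

The law used here is that of a uniform density. Nonuniformly sampled data must first be reweighted, for instance as in [5], and Theorem 4 can then be applied to the reweighted measure. We have not optimized the constants, and we have not treated the endpoint $\alpha'=\alpha$ in Theorem 11(ii).

## A Trace inequalities

The following facts are standard. Part (ii) is a form of Klein's inequality. The use of commutators with coordinates to obtain trace identities, as in Section 2.3, is familiar from the sum rules of Harrell and Stubbe [11], and Gaussian moments of a measure are a basic tool in [15].

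**Lemma 14** *Let $S$ and $T$ be positive trace class operators with spectra in $[0,M_1]$, and let $f$ be a real function on this interval with $f(0)=0$.*

*(i) If $f$ is Lipschitz, then $\|f(S)-f(T)\|\le\operatorname{Lip}(f)\|S-T\|$.*

*(ii) Suppose that $f$ is $C^1$, that $f'(\lambda)^2\le C\lambda$, and that $f''\le2C_1$ on $(0,M_1]$. Then*
$$\operatorname{tr}f(S)-\operatorname{tr}f(T)\le\langle f'(T),S-T\rangle+C_1\|S-T\|^2.$$

*(iii) Suppose that $f$ or $-f$ is as in (ii). Let $S_\sigma$ be a family of such operators, with bounded traces, that is $C^1$ in Hilbert–Schmidt norm. Then $\operatorname{tr}f(S_\sigma)$ is $C^1$, with derivative $\langle f'(S_\sigma),\partial_\sigma S_\sigma\rangle$.*

**PROOF.** Take orthonormal eigenbases $(u_j)$ of $S$ and $(v_k)$ of $T$, with eigenvalues $s_j$ and $t_k$. The numbers $c_{jk}=|(u_j,v_k)|^2$ form a doubly stochastic matrix, and
$$\|f(S)-f(T)\|^2=\sum c_{jk}\,(f(s_j)-f(t_k))^2.$$
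This gives (i). For (ii), sum the inequalities
$$f(s_j)-f(t_k)\le f'(t_k)(s_j-t_k)+C_1(s_j-t_k)^2$$
with the weights $c_{jk}$.

For (iii), apply (ii) to two nearby members of the family, in both orders. The operators $f'(S_\sigma)$ are continuous in operator norm and bounded in Hilbert–Schmidt norm, hence weakly continuous in the Hilbert–Schmidt class. The resulting upper and lower bounds for the difference quotient therefore have the same limit, which is continuous in $\sigma$. $\square$

## B Complex powers

The next lemma recovers the Weyl remainder from the semigroup law at complex times. Its proof is a summation by residues of Abel–Plana type [10]. For $\operatorname{Re}z>0$ we define $k_{zt}$ by the usual formula, with the principal power, and put
$$E_z=K_{zt}K_t-K_{(z+1)t}.$$

**Lemma 15** *Let $\overline X=\mathbb R^n$, assume (3), and fix $t>0$. Suppose that*
$$t^{h/2}\|E_z\|+t^h|\operatorname{tr}E_z|\le\eta\,(1+|z|)^b\qquad\text{for }\tfrac14\le\operatorname{Re}z\le4.$$
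*Then $R(t)\le C\eta$, where $C$ depends only on $d$, $M$, $V$ and $b$.*

**PROOF.** The kernels are smooth on $\mathbb R^n\times\mathbb R^n$ and $X$ is compact. So the operators are of trace class, and their traces are given by the diagonal integrals. Also $K_t$ is injective, since the Gaussian has a positive Fourier transform.

Let $\psi$ be a unit eigenfunction of $K_t$ with eigenvalue $\lambda$, and let $f(z)=\lambda^{-z}(K_{zt}\psi,\psi)$. This function is holomorphic for $\operatorname{Re}z>0$ and bounded on closed vertical strips. It satisfies
$$f(1)=1,\qquad f(z)-f(z+1)=\lambda^{-z-1}(E_z\psi,\psi).$$

Let $q=q_0+l$, where $|q_0-1|\le\frac18$ and $l\in\{1,3\}$. The function $c(z)=\pi\cot\pi(z-q_0)-\pi\cot\pi z$ has period $1$ and decays exponentially in $|\operatorname{Im}z|$. The residue theorem in the strip $\frac14<\operatorname{Re}z<\frac54$ gives
$$f(1)-f(q_0)=\frac1{2\pi i}\int_{\operatorname{Re}z=1/4}\big(f(z)-f(z+1)\big)c(z)\,dz.$$
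Add the $l$ differences leading from $q_0$ to $q$, multiply by $\lambda^q$, and sum over an eigenbasis. This yields
$$\operatorname{tr}K_t^q-\operatorname{tr}K_{qt}=\frac1{2\pi i}\int_{\operatorname{Re}z=1/4}\operatorname{tr}(K_t^{q-z-1}E_z)\,c(z)\,dz+\sum_{m=0}^{l-1}\operatorname{tr}(K_t^{l-m-1}E_{q_0+m}).$$

Each power of $K_t$ on the right is either the identity or has an exponent with real part at least $\frac12$. In the latter case its Hilbert–Schmidt norm is at most $C(\operatorname{tr}K_t)^{1/2}\le C't^{-h/2}$. Hence
$$\big|(4\pi t)^h\operatorname{tr}K_t^q-Vq^{-h}\big|\le C\eta$$
on the discs of radius $\frac18$ around $q=2$ and $q=4$. Cauchy's estimates give the same bound for the derivatives in $q$ that enter $R(t)$. $\square$
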